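# A Dichotomy for Finite-Valued Sub-Optimality Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-optimality problem asks for a good solution to $\mathcal O[x\leftarrow d]$, given an optimal solution to $\mathcal O$. This paper classifies it for every finite language of finite-valued cost functions on a finite domain, that is, for weighted constraint problems without hard constraints. Either linear programming on reduced domains solves the problem exactly in polynomial time, or the problem has no polynomial-time approximation scheme unless P = NP. The criterion is decidable. In the easy case the algorithm also accepts a non-optimal solution, whose error it increases by at most a constant factor. The dichotomy extends to an arbitrary fixed change of the cost functions. For core languages, it shows that an optimal solution helps exactly when symmetry accounts for the hard part of the language.

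## 1 Introduction

Optimization problems are seldom solved only once. A decision is overruled, a resource fails, or a solver needs the cost of each alternative to its current choice. In all these situations an optimal solution to a nearby problem is already at hand, and it is natural to ask what it is worth.

Bent, Katriel, and Van Hentenryck [2] formalized this question as the sub-optimality problem. They observed that an optimal solution makes graph coloring trivial and is useless for MAX-SAT, and they singled out as their main open issue the nature of the problems for which it helps. Work on modified instances and reoptimization has since treated many individual problems (e.g., [1, 3, 10]). When the given solution is merely feasible, the question can be expressed through lifted languages [12]. Optimality is a global promise that these languages do not capture and, to our knowledge, no general classification is known.

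This paper classifies exact solvability and approximation schemes for all finite languages of finite-valued cost functions. Its contributions are threefold. First, it proves that the sub-optimality problem is always either solvable exactly in polynomial time or NP-hard to approximate within a fixed accuracy (Theorem 2). Second, it proves this for any pair of languages, where a solution for the first is used to optimize the second (Theorem 1). When the first language is trivial, one recovers the dichotomy of Thapper and Živný [13], with a different proof. Third, it gives an explicit criterion for core languages (Theorem 3). The results do not cover hard constraints, and they do not determine the best approximation factor in the hard case.

The algorithm uses the given solution to shrink the domains and then applies the basic linear relaxation. The difficulty is that the language on the reduced domains may itself be NP-hard, so that [13] does not apply to it. The proof shows instead that local optimality of the given solution makes best responses monotone. It then derives global conclusions by coupling many copies of the instance along a line, a technique borrowed from coding theory [9, 16].

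Sections 2 and 3 define the problems and describe consequences of the results. Sections 4 and 5 develop domain reduction and coupling. Section 6 presents the algorithm, Section 7 completes the dichotomy, and Section 8 studies core languages.

## 2 Sub-Optimality and Transfer Problems

This section defines the problems and the two outcomes of the classification.

**Definition 1.** *A* language *$\Gamma$ is a finite set of tables $\varphi:D^r\to\mathbb Q$ on a finite domain $D$. An* instance *$\mathcal O$ consists of a finite set of variables and an objective to be minimized. The objective is a sum of* terms*, with nonnegative rational weights, each applying a table to a tuple of not necessarily distinct variables. The total weight is denoted by $W(\mathcal O)$. The* error *of an assignment is its cost minus the optimal cost.*

**Definition 2 (The Sub-Optimality Problem).** *For $d\in D$, the problem $\mathrm{Sub}(\Gamma,d)$ receives an instance $\mathcal O$, a variable $x$, and an assignment $\sigma$ for $\mathcal O$, called the* hint*. It returns an assignment for $\mathcal O[x\leftarrow d]$, the instance in which $x$ is fixed to $d$.*

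It is convenient to study a more general problem in which the tables themselves change.

**Definition 3 (The Transfer Problem).** *A* template *$(S,T)$ is a pair of languages, on domains $A$ and $B$, whose tables are indexed by the same symbols with the same arities. An instance $I$ written with these symbols has two objectives, $S_I$ and $T_I$. The transfer problem receives $I$ and a hint $\sigma$ for $S_I$, and returns an assignment for $T_I$.*

Let $\Gamma_a$ have one symbol for each table of $\Gamma$ and each set of its arguments, including the empty set, with these arguments fixed to $a$. An instance of $(\Gamma_a,\Gamma_d)$ is then an instance $\mathcal O$ with a distinguished variable $x$. Its two objectives are $\mathcal O[x\leftarrow a]$ and $\mathcal O[x\leftarrow d]$.

**Definition 4 (Easy and Hard Problems).** *One of these problems is* easy *if, for some constant $\lambda$, a polynomial-time algorithm returns an assignment whose error is at most $\lambda$ times the error of the hint. It is* hard *if, for some $\varepsilon>0$, it is NP-hard to achieve error at most $\varepsilon W$, even when the hint is optimal.*

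Thus an easy problem is solved exactly when the hint is optimal. No problem is both easy and hard unless P = NP.

## 3 Applications

This section records some consequences of the theorems proved below.

**Approximate Solutions** Suppose that the tables are nonnegative. If $\mathrm{Sub}(\Gamma,d)$ is easy, an $\alpha$-approximate hint yields a $(1+\lambda(\alpha-1))$-approximation of $\mathcal O[x\leftarrow d]$, since fixing $x$ cannot lower the optimum. This solves the $(\alpha,\beta)$-approximation problem of [2] with $\beta\to1$ as $\alpha\to1$. If the problem is hard, some constant ratio above 1 is NP-hard to achieve, since all costs are $O(W)$. Hence, unless P = NP, an approximation scheme exists only when an exact algorithm does.

**Regrets and Filtering** Regret algorithms and cost-based filtering need the optimum of $\mathcal O[x\leftarrow d]$ for many pairs $(x,d)$. When the problem is easy for every $d$, a single optimization followed by polynomial work gives all these values exactly.

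**Solution Repair** A template describes a fixed change in the cost of each kind of constraint, applied throughout an instance. Theorem 1 determines the changes after which an optimal solution can be repaired optimally in polynomial time.

## 4 Domain Reduction

This section determines which values must be kept for a variable once its hinted value is known. Cores, constants, and cost functions with exactly two minimizers are tools from [6, 13]. Here they must be made to work for two objectives at once.

**Cores** *Folding* an instance along a map identifies the variables that have the same image. A *generic perturbation* adds every possible term on the variables, with small generic rational weights. Its optimal solutions are optimal for the original instance, and any two of them give each term the same cost.

A language is a *core* if some instance has only surjective optimal solutions. If a language is not a core, some value can be deleted without changing any optimum. Otherwise each value would be needed by some instance, and the disjoint union of these instances would need them all. Repeated deletion therefore ends in a core.

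Any assignment can be moved into this core without increasing its cost: fold the instance along the assignment and solve the result by enumeration. We may thus assume that $S$ and $T$ are cores. An *automorphism* is a permutation of the domain that preserves all tables.

**Lemma 1.** *Let $S$ be a core and let $\sigma:Z\to A$ be surjective.*

1. *If $\sigma'$ gives every possible term on $Z$ the same cost as $\sigma$, then $\sigma'=\pi\sigma$ for an automorphism $\pi$.*
2. *Some instance on $Z$ has exactly the assignments $\pi\sigma$ as its optimal solutions.*

*Proof.* Let $s:A\to Z$ be a section of $\sigma$, i.e., $\sigma s=\mathrm{id}$. The map $\sigma's$ preserves all tables. It therefore preserves optimal solutions, so it is surjective and is an automorphism. Two permutations cannot differ at exactly one point. Changing $s$ one point at a time shows that $\sigma's$ does not depend on $s$, which proves (1).

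For (2), generically perturb an instance having only surjective optimal solutions, and fold it along an optimal solution. By (1), this gives an instance $K$ on the variable set $A$ whose optimal solutions are the automorphisms. Place a copy of $K$ on $s(A)$ for every section $s$. An assignment $\sigma'$ is optimal for the sum exactly when all the maps $\sigma's$ are automorphisms, and they then coincide as above. □

**Definition 5.** *Given $C\subseteq A\times B$, an assignment $\tau$ is* compatible *with $\sigma$ if $(\sigma(v),\tau(v))\in C$ for all $v$. The relation $C$ is* sufficient *if, in every instance, every $S$-optimal solution has a compatible $T$-optimal solution.*

The full relation is sufficient. Fix any inclusion-minimal sufficient relation $C$, and write $C_a=\{b:(a,b)\in C\}$.

**Lemma 2.** *There are an instance $R$ and surjective assignments $\sigma_0,\tau_0$ such that $C=\{(\sigma_0(z),\tau_0(z))\}_z$. Up to automorphisms, $\sigma_0$ is the only $S$-optimal solution of $R$ and $\tau_0$ is its only $T$-optimal solution.*

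*Proof.* By minimality, each $c\in C$ has an instance and an $S$-optimal solution for which every compatible $T$-optimal solution uses the pair $c$. Let $R_0$ be the disjoint union of these instances and of two instances witnessing that $S$ and $T$ are cores. Let $\sigma_0$ be an $S$-optimal solution extending the chosen ones. It is surjective.

Add a small multiple of the instance given by Lemma 1(2) for $\sigma_0$, and then perturb generically. The $S$-optimal solutions of the resulting instance $R$ are the $\pi\sigma_0$. Its $T$-optimal solutions are optimal for $R_0$, and one of them, $\tau_0$, is compatible with $\sigma_0$. Hence $\tau_0$ is surjective and uses every pair of $C$. By Lemma 1(1), the others are automorphic images of $\tau_0$. □

**Constants** An instance *with constants* may use pairs $(a,b)\in C$ as arguments, read as $a$ by $S$ and as $b$ by $T$. A *gadget* $u$ is such an instance with a single variable. It defines functions $u^S$ on $A$ and $u^T$ on $B$.

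Gadgets may have real weights. Prescribing the minimizers of $u^S$ and $u^T$ imposes a rational linear system on the weights, so the same minimizers can always be obtained with rational weights.

**Lemma 3.**

1. *For each $(a,b)\in C$, a rational gadget $g_{ab}$ has unique $S$-minimizer $a$ and unique $T$-minimizer $b$.*
2. *An instance $J$ with constants can be turned in polynomial time into an instance $J'$ without constants, of weight $O(W(J))$. The optima of $J$ and $J'$ differ by known amounts, and every $S$-optimal solution of $J$, extended by $\sigma_0$, is $S$-optimal for $J'$.*
3. *If a gadget has unique $S$-minimizer $a$, all its $T$-minimizers lie in $C_a$.*
4. *There is a constant $\lambda_0$ such that, in instances without constants, every hint of error $\Delta$ has a compatible assignment of error at most $\lambda_0\Delta$.*

*Proof.* Choose a variable $z_c$ of $R$ realizing each $c\in C$.

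(1) Replace every variable $z\ne z_{(a,b)}$ of $R$ by the constant $(\sigma_0(z),\tau_0(z))$. A second minimizer on either side would give an automorphism that moves exactly one value.

(2) Replace each constant $c$ by $z_c$, and add $R$ with weight a large constant times $W(J)$. Every optimal solution of $J'$ is optimal on $R$. After applying an automorphism, it agrees there with $\sigma_0$ or $\tau_0$, and the claims follow.

(3) Let $b$ be a $T$-minimizer of the gadget $u$, and choose $(a',b)\in C$. For small $\varepsilon>0$, the gadget $J=u+\varepsilon g_{a'b}$ has unique minimizers $a$ and $b$. Some $T$-optimal solution of $J'$ is compatible with $(a,\sigma_0)$, and it has the form $(\pi(b),\pi\tau_0)$. Compatibility on $R$ shows that $\pi$ maps $C_a$ into itself, hence onto itself. Since $\pi(b)\in C_a$, we have $b\in C_a$.

(4) Fold along $v\mapsto(\sigma(v),\tau^*(v))$, where $\tau^*$ is $T$-optimal. This preserves the $T$-optimum and cannot increase the error of the hint. It thus suffices to consider instances on $A\times B$, with the first projection as hint.

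The error of this hint and the least error of a compatible assignment are nonnegative, homogeneous, piecewise linear functions of finitely many weights. The second vanishes whenever the first does. Cut the orthant of weights into finitely many rational polyhedral cones on which both are linear, and let $\lambda_0$ bound their ratio on the extreme rays. □

**Switches** The criterion involves only gadgets and *binary terms*. A binary term $\psi$ is a single term whose arguments are constants and two variables, possibly repeated.

**Definition 6.** *A* switch *is a triple $e=(a,b,b')$, with $b\ne b'$, such that some gadget has unique $S$-minimizer $a$ and $T$-minimizers exactly $b$ and $b'$. Its reverse is $\bar e=(a,b',b)$. For a second switch $e'=(a',c,c')$, let*
$$\partial\psi(e,e')=\psi^T(b',c')+\psi^T(b,c)-\psi^T(b',c)-\psi^T(b,c').$$
*The switches $e,e'$ are* adjacent *if $\partial\psi(e,e')<0$ for some binary term $\psi$. A switch is* frustrated *if a walk of adjacent switches joins it to its reverse. The template is* balanced *if no switch is frustrated.*

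Adjacency is symmetric and is preserved by reversing both switches.

A *tie-breaker at $a$* is a gadget $g=\sum_{b\in C_a}\xi_b g_{ab}$ whose coefficients are positive and, together with 1, linearly independent over $\mathbb Q$. It can be chosen so that any prescribed $b\in C_a$ is its unique $T$-minimizer.

**Lemma 4.** *Let $g$ be a tie-breaker at $a$, and let $u_0,u_1$ be rational gadgets for which $a$ is an $S$-minimizer. As $t$ goes from 0 to 1, the $T$-minimizers of $(1-t)u_0+tu_1+g$ trace a path $b_0,\dots,b_k$ in $C_a$. The minimizer is unique for rational $t$. Each $(a,b_{j-1},b_j)$ is a switch along which $u_1^T-u_0^T$ strictly decreases.*

*Proof.* All these gadgets have unique $S$-minimizer $a$, so their $T$-minimizers lie in $C_a$. Consider the vectors $p(b)=(g^T_{ac}(b))_{c\in C_a}$ for $b\in C_a$. Each is the unique minimizer of one coordinate, so they are distinct and no three are collinear.

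If $b\neq b'$ had equal costs at a rational $t$, then $\xi\cdot(p(b)-p(b'))$ would be rational, which is impossible. Now suppose that three values $c_1,c_2,c_3$ have equal costs at some $t$. Choose rationals $r_i$, not all zero, with $\sum r_i=0$ and $\sum r_i(u_1^T-u_0^T)(c_i)=0$. Then $\xi\cdot\sum r_ip(c_i)$ is rational, so $\sum r_ip(c_i)=0$, contradicting non-collinearity.

Each breakpoint of the lower envelope therefore has exactly two minimizers. They form a switch, and the later one has the smaller slope in $t$. □

## 5 Monotone Objectives

This section proves the local-to-global principle behind the algorithm. Principles of this kind are known for specific structures, such as skew bisubmodular and $k$-submodular functions [6, 15] and modular semilattices [5]. Here the orders need not have meets or joins. Monotone responses are classical [14], and the shift argument in Lemma 5 adapts the one of Yedla et al. [16].

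Let $P=\prod_vP_v$ be a finite product of finite posets, each with a connected comparability graph.

**Definition 7.** *A function $F:P\to\mathbb R$ is* monotone *if, for each variable $v$ and all $y^1,\dots,y^k\in P$, the function $b\mapsto\sum_jF(y^j[v\leftarrow b])$ has a unique minimizer, and this* response *is nondecreasing in $(y^1,\dots,y^k)$. A point $z$ is* stable *if every $z(v)$ is the response to $z$.*

A *box* is $P$ itself, or a set $\{y:y\ge z\}$ or $\{y:y\le z\}$ with $z$ stable. For monotone $F$, responses to points of a box stay in the box. In particular, a minimizer of $F$ on a box is stable.

**The Coupled System** Fix a width $L$. A *configuration* is a sequence $\zeta=(\zeta_i)_{i\in\mathbb Z}$ of assignments, and *window* $j$ consists of the sites $j,\dots,j+L-1$. Let $p_j$ be the product distribution in which each variable independently takes its value from a uniformly random site of window $j$. Write $F(p_j)$ for the expectation of $F$. The *field* of the entry $\zeta_i(v)$ is
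$$h_{v,i}(b)=\frac1L\sum_{j=i-L+1}^{i}F(p_j[v\leftarrow b]).$$
It does not depend on the entries of $v$ itself. Changing the entry from $b$ to $b'$ changes the *energy* $\sum_jF(p_j)$ by $h_{v,i}(b')-h_{v,i}(b)$; only finitely many summands are affected.

For fixed $F$ and $L$ there are finitely many possible fields, so every strict improvement gains at least a fixed positive amount. If $F$ is monotone, the minimizer of a field is a response and is nondecreasing in $\zeta$. Finally, $(z\,|\,y)$ denotes the configuration equal to $z$ at sites $i\le0$ and to $y$ at sites $i\ge1$.

**Lemma 5.** *Let $F$ be monotone, let $X$ be a box, and let $z^*$ minimize $F$ on $X$. Let $z\in X$ be stable, with $F(y')>F(z)$ for all $y'<z$ in $X$. For each $y\le z$ in $X$, some order-preserving map $\Phi:X\to X$ satisfies $\Phi(y)=z$ and $\Phi(z^*)=z^*$. The same holds with the order reversed.*

*Proof.* Replacing the variables in turn by their responses is an order-preserving map on $X$. It fixes stable points and strictly decreases $F$ elsewhere. By first applying a power of this map, we may assume that $y$ is stable. We may also assume $y<z$. Let
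$$q=\sum_v|P_v|,\qquad H=\max F-\min F,\qquad \gamma=\min_{y'\in X,\ y'<z}F(y')-F(z),$$
and take $L>2q^2H/\gamma$.

A *sweep* considers the variables in turn, and replaces all entries $\zeta_i(v)$ with $i\ge1$ by the minimizers of their fields. Let $\Phi_{t,i}(y')$ be the content of site $i$ after $t$ sweeps starting from $(z\,|\,y')$. Each $\Phi_{t,i}$ is an order-preserving map from $X$ to $X$.

First start from $(z\,|\,z^*)$. Since $z^*$ is stable, each sweep changes finitely many entries. The sum $\sum_{j\ge2-L}(F(p_j)-F(z^*))$ is finite and nonnegative, and each change decreases it by at least a fixed amount. Only finitely many changes ever occur. Hence some site $i^*\ge1$ satisfies $\Phi_{t,i^*}(z^*)=z^*$ for all $t$.

Now start from $(z\,|\,y)$. Comparison with the constant configurations $y$ and $z$ shows that all sites stay between $y$ and $z$. The first sweep thus decreases no entry and, by monotonicity, neither does any later sweep. Comparison with the shifted configuration shows inductively that $\zeta_{i-1}\ge\zeta_i$ at all times.

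The entries therefore converge to a configuration $\zeta$, nonincreasing in $i$, in which every entry with $i\ge1$ minimizes its field. For large $i$, $\zeta_i$ equals some $z'\le z$ in $X$.

Suppose that $z'\ne z$, and shift $\zeta$ one site to the right. The change in energy telescopes to $F(z)-F(z')\le-\gamma$. On the other hand, the shift changes at most $q$ entries, all at positive sites. Make these changes one at a time. Each alters every field value by at most $H/L$, and each entry initially minimized its field. The total change in energy is thus at least $-2q^2H/L>-\gamma$, a contradiction.

Hence $\zeta$ is constantly $z$, and $\Phi=\Phi_{t,i^*}$ has the required properties for large $t$. □

**Proposition 1.** *Let $F$ be monotone and let $z$ be stable.*

1. *$F$ has a least minimizer on $\{y:y\ge z\}$ and a greatest minimizer on $\{y:y\le z\}$.*
2. *If $F(y)>F(z)$ for every $y\ne z$ comparable with $z$, then $z$ is the unique minimizer of $F$ on $P$.*

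*Proof.* For (1), let $z'$ be minimal among the minimizers on $X=\{y:y\ge z\}$, and let $z^*$ be any minimizer on $X$. Lemma 5, applied to $z\le z'$, gives $z'=\Phi(z)\le\Phi(z^*)=z^*$. The other case is dual.

For (2), suppose that $z^*\ne z$ is a minimizer. Take a shortest path $z,y^1,\dots,y^k=z^*$ in the comparability graph of $P$. Lemma 5 with $X=P$ gives an order-preserving map sending $y^1$ to $z$ and fixing $z^*$. The image of $y^1,\dots,y^k$ is a shorter walk from $z$ to $z^*$, a contradiction. □

## 6 The Transfer Algorithm

This section assumes that the template is balanced.

**Lemma 6.** *The sets $C_a$ carry connected partial orders in which the two ends of every switch are comparable. For every binary term $\psi$, all $b\le b'$ in $C_a$, and all $c\le c'$ in $C_{a'}$,*
$$\psi^T(b',c')+\psi^T(b,c)\le\psi^T(b',c)+\psi^T(b,c').\tag{1}$$

*Proof.* Reversal pairs up the components of the adjacency graph. Select one component from each pair. If $\partial\psi(e,e')>0$, then $e$ is adjacent to $\bar e'$, so $e$ and $e'$ are not both selected. Hence $\partial\psi\le0$ on selected switches.

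View the selected switches at $a$ as arcs on $C_a$. Around a directed cycle, the numbers $\partial\psi(e,e')$ sum to zero for each selected $e'$, so they all vanish. Arcs on cycles may thus be reoriented freely. Orient them by a linear order inside each strongly connected component.

Reachability is now a partial order, and (1) follows by summing along paths. Connectivity follows from Lemma 4, applied to large multiples of $g_{ab}$ and $g_{ab'}$. □

**The Linear Relaxation** Let $J$ be an instance with constants and let $\sigma$ be a hint. The program $LP(J,\sigma)$ has a distribution $\mu_v$ on $C_{\sigma(v)}$ for each variable $v$. For each term, it has a distribution on the assignments to the variables of that term, with marginals $\mu_v$. It minimizes the expected $T$-cost. The hint is *locally optimal* if no change of a single variable decreases $S_J$.

The covering used below plays the role of symmetric fractional polymorphisms in [8].

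**Proposition 2.** *If $\sigma$ is locally optimal, the value of $LP(J,\sigma)$ is the least $T$-cost of a compatible assignment. Such an assignment can be found in polynomial time.*

*Proof.* Let $\tau$ be a best compatible assignment. Take a rational optimal solution of the program, with common denominator $N$. Write each $\mu_v$ as a list $m_v(1),\dots,m_v(N)$ of values, and the distribution of each term $c$ as a list of $N$ assignments. For each variable $v$ of $c$, there is a permutation $\rho_{cv}$ such that the $k$-th assignment gives $v$ the value $m_v(\rho_{cv}(k))$.

Let $G$ be the symmetric group on $\{1,\dots,N\}$. Build an instance with variables $(v,\theta)$ for $\theta\in G$, ranging over $C_{\sigma(v)}$. For each term $c$ and each $\theta$, include a copy of $c$ on the variables $(v,\rho_{cv}\theta)$. Every $(v,\theta)$ occurs in exactly one copy of each term containing $v$. Let $F_0$ be the $T$-objective of this instance.

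The assignment $(v,\theta)\mapsto m_v(\theta(1))$ costs $N!$ times the value of the program. The assignment $\hat\tau(v,\theta)=\tau(v)$ costs $N!\,T_J(\tau)$. It therefore suffices to prove that $\hat\tau$ minimizes $F_0$.

Choose a tie-breaker $g_v$ at $\sigma(v)$ with unique $T$-minimizer $\tau(v)$. For rational $\varepsilon>0$, obtain $F_\varepsilon$ by adding $\varepsilon g_v^T$ at every $(v,\theta)$.

We claim that $F_\varepsilon$ is monotone. Fix a variable $(v,\theta)$, and average $F_\varepsilon$ over finitely many assignments to the other variables. Up to an additive constant, the result is $u^T+\varepsilon g_v^T$. Here $u$ is the rational gadget obtained by replacing each other variable $(v',\theta')$, when it has value $b$, by the constant $(\sigma(v'),b)$.

Whatever these assignments are, $u^S$ equals $S_J(\sigma[v\leftarrow\cdot])$ up to an additive constant. By local optimality, it is minimized at $\sigma(v)$. Lemma 4 thus applies and gives a unique response. If the assignments are raised, $u$ becomes a gadget $u'$, and (1) shows that $u'^T-u^T$ is nonincreasing on $C_{\sigma(v)}$. Every step of the path in Lemma 4 must then go upward, which proves the claim.

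Right multiplication by $G$ preserves $F_\varepsilon$ and the order. The invariant assignments are those that do not depend on $\theta$, and $\hat\tau$ is the best of them. It is also stable, since changing one of its variables has the same effect as changing one variable of $\tau$.

By Proposition 1(1), $F_\varepsilon$ has a least minimizer above $\hat\tau$. Being unique, this point is invariant, so it is no better than $\hat\tau$. The same holds below $\hat\tau$. Hence no point comparable with $\hat\tau$ is better than $\hat\tau$.

Applying this conclusion to $F_{\varepsilon/2}$ shows that every other comparable point is strictly worse for $F_\varepsilon$. By Proposition 1(2), $\hat\tau$ minimizes $F_\varepsilon$. Letting $\varepsilon\to0$ proves the first statement.

To find an assignment, replace the variables $v$ in turn by constants $(\sigma(v),b)$, each time choosing the $b$ with the smallest relaxation value. These replacements preserve local optimality of the hint. □

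**Proposition 3.** *The transfer problem of a balanced template is easy.*

*Proof.* Let the instance $I$ have $n$ variables and let the hint have error $\Delta$. Perform $n$ steps of local search on $S_I$, each making the best single-variable change, if any improves. The gains sum to at most $\Delta$. Keep the visited assignment $\sigma$ whose best available gain $\delta$ is smallest. Then $n\delta\le\Delta$, and $\sigma$ has error at most $\Delta$.

At each variable $v$, add a gadget $g_{\sigma(v)b}$ with weight $\kappa\delta$, where $b\in C_{\sigma(v)}$ is arbitrary. For a large enough constant $\kappa$, this makes $\sigma$ locally optimal. Return the assignment given by Proposition 2. The gadgets change differences of $T$-costs by $O(n\delta)$. By Lemma 3(4), the error of the output is at most $\lambda_0\Delta+O(n\delta)=O(\Delta)$. □

The promise on the hint cannot be dropped from Proposition 2. For instance, let $A=\{p,q\}$ and $B=\{-1,1,0,0'\}$, where $0'$ also has numerical value zero. Take the $T$-tables $\pm t$ and $|t+t'|$, with zero $S$-cost. Add two tables $\pm\chi$, where $\chi$ is $-1$ at $p$ and $0$, is $1$ at $q$ and $0'$, and vanishes elsewhere. Then $C_p=\{-1,0,1\}$ and $C_q=\{-1,0',1\}$, and the template is balanced. Yet $T$ restricted to $C_p$ encodes MAX-CUT, since $-\chi$ can exclude the value $0$.

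## 7 Hardness and the Dichotomy

A frustrated switch yields a reduction from MAX-CUT. Unlike in [13], the reduction must also supply an exactly optimal hint.

**Proposition 4.** *The transfer problem of a template that is not balanced is hard.*

*Proof.* Let $e_0,\dots,e_k=\bar e_0$ be a walk of adjacent switches. For a variable of *type* $(a,b,b')$, read $b$ as false and $b'$ as true.

On variables of types $e_{j-1}$ and $e_j$, some binary term restricts to a multilinear polynomial in the truth values with a negative quadratic coefficient. Scale this term and adjust its linear part with the gadgets $g_{ab}$ and $g_{ab'}$ of each variable. This gives a *link* whose $T$-cost, up to a constant, is 1 if the truth values differ and 0 otherwise.

Given a graph with $m$ edges, create a variable of type $e_0$ for each vertex. Replace each edge by a path of $k$ links through new variables of types $e_1,\dots,e_{k-1}$, reading the last endpoint as having type $\bar e_0$. Up to a constant, the minimum cost of the path is 0 if its endpoints have different values and 1 otherwise.

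Finally, add at each variable the gadget witnessing its switch, with weight $M$ times the number of links at that variable. For a large constant $M$, giving each variable the value $a$ of its type is $S$-optimal, and some $T$-optimal solution uses only the values $b,b'$ of each type. The $T$-optimum is then a known number minus the size of a maximum cut. The total weight is $O(m)$, and Lemma 3(2) removes the constants while providing an optimal hint.

It is NP-hard to approximate the maximum cut within any factor below $17/16$ [4], and this cut has at least $m/2$ edges. Estimating it within $\varepsilon_0m$ is therefore NP-hard for some $\varepsilon_0>0$, and the result follows. □

**Theorem 1 (Transfer Dichotomy).** *Let $(S,T)$ be a template of finite, finite-valued languages. Restrict both languages to cores and choose any minimal sufficient relation. The transfer problem is easy if the template is balanced, and hard otherwise. The criterion is decidable.*

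*Proof.* The dichotomy is given by Propositions 3 and 4. By folding, whether a value can be deleted depends only on instances with variable set $A$ or $B$. Likewise, sufficiency depends only on instances with variable set $A\times B$. Both conditions are sentences of linear arithmetic in finitely many weights. Whether a triple is a switch is a linear feasibility problem. □

**Theorem 2 (Sub-Optimality Dichotomy).** *For every finite, finite-valued language $\Gamma$ and every value $d$, the problem $\mathrm{Sub}(\Gamma,d)$ is easy or hard. More precisely, let $A$ be the domain of a core of $\Gamma$. The problem is easy if the transfer problems of $(\Gamma_a,\Gamma_d)$ are easy for all $a\in A$, and it is hard if one of them is hard.*

*Proof.* In the first case, move the hint into $A$, and let $a$ be its value at $x$. Its error in $\mathcal O[x\leftarrow a]$ is at most its error in $\mathcal O$, so the algorithm for $(\Gamma_a,\Gamma_d)$ applies.

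In the second case, take an instance of a hard template $(\Gamma_a,\Gamma_d)$, viewed as an instance $\mathcal O$ with a distinguished variable $x$. Let $\sigma$ be optimal for $\mathcal O[x\leftarrow a]$. Let $K$ be the instance on the variable set $A$ from Lemma 1, whose optimal solutions over $A$ are the automorphisms of the core. Add $K$ with weight a large constant times $W(\mathcal O)$, identifying its variable $a$ with $x$.

The new instance has an optimal solution with values in $A$. This solution is an automorphism on $K$, and so may be assumed to be the identity there. Hence $\sigma$, extended by the identity, is also optimal. Once $x$ is fixed to $d$, the instance splits into $\mathcal O[x\leftarrow d]$ and an independent part. The weight has grown by only a constant factor, so $\mathrm{Sub}(\Gamma,d)$ is hard. □

## 8 Core Languages

This section makes the criterion explicit when $\Gamma$ is a core. The gadgets, binary terms, and switches *of $\Gamma$* are those of the template $(S,\Gamma)$ in which $S$ has a single value. In that template every value of $D$ is available as a constant. We write $g_b$ for the basic gadgets and $(b,b')$ for switches.

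**Definition 8.** *Two values are* equivalent*, written $a\equiv d$, if*
$$\psi(a,b')-\psi(a,b)=\psi(d,b')-\psi(d,b)$$
*for every binary term $\psi$ and every frustrated switch $(b,b')$ of $\Gamma$.*

Informally, the hard part of the language cannot distinguish equivalent values. Assignments and configurations are called equivalent if they are so entry by entry.

A switch is frustrated if and only if its ends are inequivalent. Indeed, both conditions say that it is adjacent to a frustrated switch.

**Proposition 5.** *If $\Gamma$ is a core and $a\equiv d$, then $\equiv$ is sufficient for $(\Gamma_a,\Gamma_d)$.*

*Proof.* Let $\sigma$ be optimal for $\mathcal O[x\leftarrow a]$. At each $v\ne x$, add a tie-breaker minimized at $\sigma(v)$, with all coefficients and 1 jointly independent over $\mathbb Q$. Take the tie-breakers small enough to create no new optimal solution of $\mathcal O[x\leftarrow d]$. Let $F_0$ and $F_1$ be the perturbed objectives for $x=a$ and $x=d$. Put $\Delta=F_1-F_0$ and $F_t=F_0+t\Delta$.

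The unique minimizer of $F_0$ is $\sigma$. The argument of Lemma 4, applied to the vectors $(g_b(z(v)))_{v,b}$ for assignments $z$, shows that $F_t$ has one minimizer for rational $t$ and never more than two. It suffices to prove that two minimizers $z,z'$ of the same $F_t$ are equivalent. Suppose that they are not. We may assume that $\Delta(z')<\Delta(z)$ and $\min F_t=0$.

We use the coupled system of Section 5, whose definition needs no order, with $L$ a multiple of 3. Replacing constants by equivalent ones does not change the slope of a gadget along a frustrated switch. The corresponding paths in Lemma 4 therefore use only unfrustrated switches. This gives:

(∗) If $\zeta\equiv\zeta'$ and $s,s'\in[0,1]$, then at each entry all minimizers of the $F_s$-field of $\zeta$ and of the $F_{s'}$-field of $\zeta'$ are equivalent.

In particular, $z$ and $z'$ differ on at least two variables.

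Let $\Psi(\zeta)=\sum_jF_t(p_j)$. In what follows, implied constants do not depend on $L$ or $s$. The probability $m_j$ that $p_j$ yields neither $z$ nor $z'$ is $O(F_t(p_j))$. Exchange between $z$ and $z'$ the values of one variable on which they differ. This gives two other assignments whose probabilities have product $p_j(z)p_j(z')$, so $\min\{p_j(z),p_j(z')\}\le m_j/2$. Hence one of $z,z'$ occupies all but a fraction $O(m_j)$ of the sites of window $j$. Two estimates follow.

(a) *Equivalent configurations $\zeta,\zeta'$ differ at $O(\Psi(\zeta)+\Psi(\zeta'))$ sites.* No site carries $z$ in one configuration and $z'$ in the other. So they differ on a fraction $O(m_j+m'_j)$ of window $j$, and it remains to sum over $j$.

(b) *There are $O(\Psi(\zeta))$ indices $j$ with $\zeta_j\ne\zeta_{j+L}$.* For such a $j$, every site in the middle third of $[j,j+L]$ differs from one of the two ends. Each resulting pair of sites lies in at least $L/3$ windows and arises from at most two indices $j$. On the other hand, window $j$ contains only $O(L^2m_j)$ differing pairs.

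Start from $(z\,|\,z')$, for which $\Psi=O(L)$. As long as some entry does not minimize its $F_t$-field, replace it by a minimizer. Since $\Psi\ge0$, this stops after finitely many steps, at a configuration $\zeta$ with $\Psi(\zeta)=O(L)$.

Continue in the same way with the fields of $F_s$, for $s$ slightly above $t$. By (∗), every configuration $\zeta'$ reached is equivalent to $\zeta$. By (a), the total change in the $F_s$-energy is
$$\Psi(\zeta')-\Psi(\zeta)+(s-t)\,O\big(\Psi(\zeta)+\Psi(\zeta')\big),$$
and this change is nonpositive. Fix $s$, independently of $L$, so that the last term has absolute value at most $(\Psi(\zeta)+\Psi(\zeta'))/2$. Then $\Psi(\zeta')\le3\Psi(\zeta)$, and the change is bounded below. The second descent thus stops as well. Its final configuration $\zeta'$ has $\Psi(\zeta')=O(L)$, and equals $z$ far to the left and $z'$ far to the right.

Let $p_j$ and $h_{v,i}$ now be the window distributions and $F_s$-fields of $\zeta'$. Expand $F_s(p_{j+1})-F_s(p_j)$ around $p_j$ and sum over $j$. The first-order terms add up to
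$$\sum_{v,i}\big(h_{v,i}(\zeta'_{i+1}(v))-h_{v,i}(\zeta'_i(v))\big)\ge0.$$
Each remainder is $O(1/L^2)$, and by (b) only $O(L)$ of them are nonzero. Therefore
$$(s-t)(\Delta(z')-\Delta(z))=F_s(z')-F_s(z)\ge-O(1/L).$$
The left-hand side is negative and independent of $L$, a contradiction. □

**Theorem 3 (Sub-Optimality for Cores).** *Let $\Gamma$ be a finite, finite-valued core. Then $\mathrm{Sub}(\Gamma,d)$ is easy if every class of $\equiv$ contains an image of $d$ under an automorphism of $\Gamma$, and hard otherwise.*

*Proof.* The languages $\Gamma_a$ and $\Gamma_d$ contain $\Gamma$ and are thus cores. Replacing $d$ by an automorphic image gives an isomorphic template.

Suppose that the condition holds, and fix $a$. We may assume $a\equiv d$, and Proposition 5 lets us choose $C$ inside $\equiv$. A switch $(a',b,b')$ of the template gives a switch $(b,b')$ of $\Gamma$ with $b\equiv a'\equiv b'$, which is not frustrated. This correspondence preserves adjacency and reversal, so the template is balanced. Theorems 1 and 2 show that the problem is easy.

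Conversely, suppose that the class of $a$ contains no image of $d$, and choose any minimal sufficient relation $C$ for $(\Gamma_a,\Gamma_d)$. Apply sufficiency to the instance $K$ of Lemma 1, with the identity as hint. It shows that $C$ contains the graph of an automorphism of $\Gamma$. After replacing $d$ by an image, we may assume that $C$ contains the diagonal. Every gadget or binary term of $\Gamma$ is then available in the template, with equal $S$- and $T$-parts.

Call a switch $(b,b')$ of $\Gamma$ *split* if some gadget of the template has different $S$- and $T$-slopes along it. Since $a\not\equiv d$, a term $\psi(x,\cdot)$ splits some frustrated switch.

Let $(b,b')$ be split. Add a multiple of $g_b$ or $g_{b'}$ to the splitting gadget so that its $T$-slope vanishes. Then add a large multiple of the gadget witnessing $(b,b')$. The result has $T$-minimizers $b,b'$ and a unique $S$-minimizer $a'\in\{b,b'\}$. Thus $(a',b,b')$ is a switch of the template.

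By Lemma 3(3), $C$ also contains $(b,b')$ or $(b',b)$. Using this constant in binary terms splits every switch adjacent to $(b,b')$. By induction, a walk from the frustrated switch to its reverse lifts to a walk of switches of the template, where the same $a'$ can be used at both ends. The template is not balanced, and Theorems 1 and 2 show that the problem is hard. □

The two examples of [2] illustrate the extremes of this criterion. If the automorphisms act transitively, as they do for colorings, the problem is always easy. If a core has no nontrivial automorphism, as for MAX-SAT, the problem is easy when $\Gamma$ has no frustrated switch and hard otherwise. By Theorem 1, the same condition governs optimization without a hint.

## 9 Conclusion

This paper determined, for all finite languages of finite-valued cost functions, when an optimal solution makes the sub-optimality problem exactly solvable in polynomial time. In the easy cases the solution is used only to reduce the domains and to guarantee local optimality, after which linear programming suffices. In all other cases there is no approximation scheme unless P = NP.

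Two questions remain open. The first is to find the best approximation factor in the hard case. The second is to allow hard constraints, for which the dichotomy without hints is known [7] but single-variable responses no longer control the problem. The rounding of hints into a core and the Max-Cut reduction follow standard patterns (see also [11]); the coupling argument is the part that such an extension would have to replace.
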